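# A square-root law for score-ordering errors in peptide-tandem mass spectrum matches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nanobody databases contain many similar peptides, so the best match to a tandem mass spectrum may be a relative of the peptide that generated it. McKennan, Sang and Shi measure this risk with a posterior probability that treats all database peptides as equally likely generators. We ask what that probability guarantees when they are not. For Gaussian data with known covariance and a generator in the database, we prove that a wrong match with reported error rate at most $\epsilon$ occurs with probability at most $\{1+o(1)\}\sqrt\epsilon$ as $\epsilon\to0$. The bound is uniform in the generator, the dimension, and the size and geometry of the database, and the square root cannot be improved. When the generator is missing, we find in the same model the exact worst-case exponent for a confident match to be at least $\rho$ times farther from it than the best available peptide. The exponent changes form at $\rho=1+\sqrt2$. We also prove bounds free of database size for independent discrete peaks, where the square root is again optimal for binary peaks and peptides with equally many fragments. For independent spectra, these bounds give finite-sample false discovery rate control without decoys or a prior.

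**Keywords:** Bayesian model selection; Delta score; False discovery rate; Log-concavity; Nanobody; Peptide-spectrum match

## 1 Introduction

Antigen-specific nanobodies can be identified by sequencing an immunized camelid's antibody repertoire and searching tandem mass spectra against the resulting peptide database $\mathcal T$ [1]. Many entries of such a database are close relatives, and relatives have similar predicted spectra. A search can therefore fail in two ways [2, 3]. In a score-ordering error, the generating peptide $P^*$ is in $\mathcal T$ but another entry outscores it. In a database incompleteness error, $P^*$ is not in $\mathcal T$.

McKennan et al. [3] showed that target-decoy error estimates are insensitive to score-ordering errors in these databases. Building on the likelihood approach of Li et al. [4], their method MSeQUiP gives each peptide a Bayes factor $BF(P)$, selects the maximizer $\hat P$, and reports the score-ordering error rate
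$$\mathrm{SO}=1-\frac{BF(\hat P)}{\sum_{P\in\mathcal T}BF(P)}.\tag{1.1}$$
If $P^*$ is drawn uniformly from $\mathcal T$, a wrong match with $\mathrm{SO}\le\epsilon$ has probability at most $\epsilon$. However, the experiment is designed to isolate a small, antigen-specific part of the repertoire, and that part may be the one with the most relatives in $\mathcal T$. This raises our question: *how often can a match be both wrong and confident when nothing is assumed about which peptide generated the spectrum?*

One answer comes from the universal bound on misleading evidence [5]. A given wrong peptide beats $P^*$ by a factor $e^u$ with probability at most $e^{-u}$, so some wrong peptide does with probability at most $(|\mathcal T|-1)e^{-u}$. For general likelihoods, the dependence on $|\mathcal T|$ remains even if the wrong peptide must beat every competitor. In an example of Birnbaum's type [6], $P^*$ generates a uniform element of $\{1,\dots,n\}$ and $P_i$ always generates $i$. The match is then always wrong, although $\mathrm{SO}=1/(n+1)$.

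A second answer might be sought in coding theory, since thresholding (1.1) is Forney's erasure decoder [7]. Its standard error bounds average over messages [7, 8], which is the uniform prior again. A third comes from rank verification [9–12], the closest work to ours. Applied to Gaussian log Bayes factors, Theorem 2 of Sood [12] verifies a match at level $\alpha$ if it leads each rival by $z_{1-\alpha/2}$ standard deviations of their score difference. This avoids a multiplicity correction. But those standard deviations are unbounded over databases, so it gives no uniform guarantee for any fixed value of $\mathrm{SO}$.

We show that such a guarantee exists, and that its price is a square root. Our contributions are the following.

(a) For Gaussian data with known covariance and $P^*\in\mathcal T$, the worst-case probability that a wrong peptide leads all others by $u$ in log Bayes factor is $\{1+o(1)\}e^{-u/2}$ as $u\to\infty$. The corresponding worst case for $\mathrm{SO}\le\epsilon$ has exact order $\sqrt\epsilon$.

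(b) In the same model with $P^*\notin\mathcal T$, a large lead is evidence that the match is nearly the best available. We determine the exact error exponent for every approximation factor.

(c) For independent peaks with finitely many outcomes, we prove an exponential bound free of $|\mathcal T|$. For shared peak counts among peptides with equally many fragments, it is tight within a factor of $e$.

Section 2 gives our framework and shows how the uniform prior can fail. Sections 3 and 4 treat the Gaussian and discrete models, Section 5 derives false discovery rate control, and Section 6 discusses limitations. All proofs are in the Supplement.

## 2 Our statistical framework

### 2.1 Measures of confidence in a match

The database $\mathcal T$ is finite and has at least two entries. Both $\mathcal T$ and the generator are fixed, so probabilities refer only to the noise in the spectrum. Besides $\mathrm{SO}$, we use the delta score
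$$\Delta=\log BF(\hat P)-\max_{P\ne\hat P}\log BF(P).$$
For $\epsilon<1/2$,
$$\mathrm{SO}\le\epsilon\quad\Longrightarrow\quad\Delta\ge\log\{(1-\epsilon)/\epsilon\}.\tag{2.1}$$
The local false discovery rate PSM-fdr of [3] is never smaller than $\mathrm{SO}$. Upper bounds proved for $\Delta$ therefore transfer to both quantities.

### 2.2 A Gaussian data generating model

**Assumption 1.** The observation is $Y\sim N(\mu^*,I_L)$. The peptides $P\in\mathcal T$ have distinct predictions $\mu_P\in\mathbb R^L$, and $BF(P)\propto\exp(-\|Y-\mu_P\|^2/2)$.

This idealizes the retention time and log-intensity components of [3], which separate peptides with the same fragment masses. Any known positive definite covariance reduces to $I_L$ by a linear transformation. Distinctness costs nothing in our upper bounds, since removing duplicate predictions cannot lower a peptide's lead.

When $\mu^*=\mu_{P^*}$ for some $P^*\in\mathcal T$, we call the database *acute at $P^*$* if
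$$\langle\mu_P-\mu^*,\mu_{P'}-\mu^*\rangle\ge0\quad\text{for all }P,P'\in\mathcal T.$$
For example, if each coordinate takes at most two values across the database, it is acute at every entry. We assume acuteness only where stated.

### 2.3 The uniform prior can understate score-ordering errors

**Proposition 2.1.** *For every $\epsilon\in(0,1/2)$ and $\delta>0$, there is a database satisfying Assumption 1, containing its generator $P^*$ and acute at $P^*$, for which*
$$\Pr(\hat P\ne P^*\mid\mathrm{SO}\le\epsilon)\ge1-\delta.$$

Thus nearly all reported matches can be wrong even when the likelihood is exact and the database is complete. No bound on this conditional probability is possible. We instead bound the joint probability of being wrong and confident, which Section 5 shows is enough to control the false discovery rate.

## 3 A square-root law for Gaussian Bayes factors

### 3.1 Generators in the database

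Define
$$\Gamma(u)=e^{-u/2}+(3+4u)e^{-3u/4},\qquad u\ge0.$$
Then $\Gamma(u)\le9e^{-u/2}$ for all $u$, and $\Gamma(u)\sim e^{-u/2}$ as $u\to\infty$.

**Theorem 3.1.** *Suppose Assumption 1 holds and $\mu^*=\mu_{P^*}$ for some $P^*\in\mathcal T$. Let $u>0$, $\epsilon\in(0,1/2)$ and $\tau=\{\epsilon/(1-\epsilon)\}^{1/2}$.*

*(i) For every such database,*
$$\Pr(\hat P\ne P^*,\ \Delta\ge u)\le\Gamma(u),\qquad \Pr(\hat P\ne P^*,\ \mathrm{SO}\le\epsilon)\le\Gamma\{2\log(1/\tau)\}.$$

*(ii) If the database is acute at $P^*$, these two probabilities are at most $e^{-u/2}$ and $\tau/(\pi/2-2\arctan\tau)$, respectively.*

*(iii) Their suprema over acute databases of all sizes and dimensions are at least $e^{-u/2}$ and $(2/\pi)\tau$, respectively.*

For acute databases, the worst case is therefore exactly $e^{-u/2}$ for the delta score and $\{2/\pi+o(1)\}\sqrt\epsilon$ for $\mathrm{SO}$. For arbitrary databases, it is $\{1+o(1)\}e^{-u/2}$ for the delta score and between $\{2/\pi+o(1)\}\sqrt\epsilon$ and $\{1+o(1)\}\sqrt\epsilon$ for $\mathrm{SO}$.

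The exponent $1/2$ has a simple origin. A rival at distance $\sigma$ ties with $P^*$ when the noise in its direction is $\sigma/2$. From there on, the normal density decays at rate at least $1/2$ per unit of log Bayes factor, whatever the value of $\sigma$. In an acute database this suffices to show that most of a rival's wins are narrow. In general, noise that raises one rival can sharply lower many others, and the proof must show that few rivals benefit from this.

**Remark 3.1.** A threshold of $\Delta\ge12$ keeps the probability of reporting a wrong match below 1% in every database covered by Theorem 3.1. In acute databases $9.3$ suffices. With $10^6$ candidates, the union bound requires about $18.4$.

**Remark 3.2.** Suppose the generator's lead is decided by one rival at distance $d$, so that it is $N(d^2/2,d^2)$. To report the generator with probability $1/2$ at error level $\alpha\to0$, Theorem 3.1 requires $d^2\sim4\log(1/\alpha)$. The standardized rule of Section 1 requires $d^2\sim8\log(1/\alpha)$, and the union bound requires $d^2=2\log\{(|\mathcal T|-1)/\alpha\}$. Our optimality claims concern universal thresholds on $\Delta$ and $\mathrm{SO}$. A test tailored to one database can be more powerful.

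### 3.2 Generators missing from the database

If the generator is missing, every match is wrong, but a match to its closest relative may still be useful. Let $r=\min_{P\in\mathcal T}\|\mu_P-\mu^*\|$, and for $\rho>1$ define
$$\gamma(\rho)=\min\left\{\frac{\rho-1}{\rho+1},\ \frac{1-\rho^{-2}}2\right\}.$$
The first term is the minimum exactly when $\rho\le1+\sqrt2$.

**Theorem 3.2.** *Suppose Assumption 1 holds and $r>0$. Then for all $\rho>1$ and $u>0$, with $\gamma=\gamma(\rho)$,*
$$\Pr(\|\mu_{\hat P}-\mu^*\|\ge\rho r,\ \Delta\ge u)\le(1+5\gamma u)e^{-\gamma u}.$$
*For fixed $\rho$, the supremum of this probability over all dimensions, databases and generators is $e^{-\gamma u+o(u)}$ as $u\to\infty$.*

**Remark 3.3.** The two regimes have different worst cases. For $\rho<1+\sqrt2$, the exponent is attained by two peptides on opposite sides of the missing generator. For $\rho>1+\sqrt2$, it is attained by a large family of distant peptides. As $\rho\to\infty$, it tends to the exponent $1/2$ of Theorem 3.1.

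## 4 Bayes factors built from independent peaks

Peak presence is discrete and needs a different model. Divide the m/z axis into $L$ sites, and let $Y_x$ record what is observed at site $x$, such as the presence of a peak and its binned intensity.

**Assumption 2.** The variables $Y_1,\dots,Y_L$ are independent and take finitely many values, and $\log BF(P)=\sum_xs_x(P,Y_x)$ for real-valued scores $s_x$. The generator $P^*$ is in $\mathcal T$. Writing $\xi_x^P=s_x(P,\cdot)-s_x(P^*,\cdot)$ and $\ell_P=\sum_x\xi^P_x(Y_x)$, there are constants $\theta,w>0$ and $C\ge1$ such that for all peptides $P,P'$, sites $x$ and outcomes $y,y'$:

(a) $\mathbb E(\ell_Pe^{\theta\ell_P})\le0$.

(b) $|\xi_x^P(y)-\xi_x^P(y')|\le w$.

(c) If $\delta=\xi_x^P(y)-\xi_x^P(y')>0$, then $\xi_x^{P'}(y')-\xi_x^{P'}(y)\le(C-1)\delta$.

**Theorem 4.1.** *Under Assumption 2, for all $u>0$,*
$$\Pr(\hat P\ne P^*,\ \Delta\ge u)\le\exp\{-\theta(u/C-w)\}.$$

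**Remark 4.1.** Suppose the scores are the true log-likelihoods, and all site distributions come from a fixed finite list of strictly positive distributions. Then Assumption 2 holds with constants that depend only on the list. This is immediate for (b) and (c). For (a), choose $\theta$ so small that each site's moment generating function $t\mapsto\mathbb E\exp\{t\xi_x^P(Y_x)\}$ is nonincreasing on $[0,\theta]$. If each site has only two score functions, one for peptides that predict a fragment there and one for the rest, then $C=1$.

For binary peaks, let $F(P)$ be the set of sites at which $P$ predicts a fragment. The shared peak count of $P$ is $\sum_{x\in F(P)}Y_x$.

**Corollary 4.1.** *Let $0<\lambda<p<1$ and $\zeta=\lambda(1-p)/\{p(1-\lambda)\}$. Suppose $P^*\in\mathcal T$, all sets $F(P)$ have the same size, and peaks occur independently, with probability at least $p$ on $F(P^*)$ and at most $\lambda$ elsewhere. Then for every integer $j\ge1$,*
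$$\Pr(\text{a wrong peptide shares at least }j\text{ more peaks than every other peptide})\le\zeta^{(j-1)/2}.$$
*When the probabilities equal $p$ and $\lambda$, the supremum of the left side over all $L$ and all such databases is at least $e^{-1}\zeta^{(j-1)/2}$.*

Each additional peak of lead multiplies the likelihood ratio by $1/\zeta$, but improves the worst-case guarantee only by $1/\sqrt\zeta$. The upper bound allows the noise probability to vary with m/z, as it does in [3].

## 5 Controlling the false discovery rate

Consider spectra $g=1,\dots,q$, each with its own generator and candidate set. Let $J_g$ be the event that match $g$ is an error, and let $\Delta_g$ be its delta score.

**Theorem 5.1.** *Suppose the spectra are independent given their generators. Let $h:[0,\infty)\to(0,\infty)$ be continuous, with $h(0)\ge1$ and $\Pr(J_g,\Delta_g\ge u)\le h(u)$ for all $g$ and $u>0$. Then the Benjamini–Hochberg procedure [13] at level $\alpha\in(0,1)$, applied to $p_g=\min\{1,h(\Delta_g)\}$, has false discovery rate at most $\alpha$.*

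Under the assumptions of Theorem 3.1 one may take $h=\Gamma$, or $h(u)=e^{-u/2}$ in the acute case. In the latter case the input to the procedure is simply
$$p_g=\left(\frac{\text{second largest Bayes factor}}{\text{largest Bayes factor}}\right)^{1/2}.$$
Taking $q=1$ in Theorem 3.1(iii) shows that this is the smallest nonincreasing function of $\Delta_g$ valid at all levels for all acute databases. Theorems 3.2 and 4.1 supply other choices of $h$. With Theorem 3.2, an error means a match at least $\rho$ times farther from the generator than the best available one.

## 6 Discussion

In the models studied here, the score-ordering error rate keeps a guarantee when its uniform prior is wrong. In the Gaussian model that guarantee is, up to a constant, the square root of the reported value. Since it does not deteriorate with database size, plausible sequence variants can be added to the search without raising the threshold, although they may reduce the observed leads.

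Our results have three limitations. First, they treat Gaussian and discrete scores separately. They do not cover the full MSeQUiP Bayes factor, which combines both kinds of data and integrates over spectrum-specific parameters. Second, several of the extremal databases are high-dimensional, and we have not measured how close real repertoires come to them. Third, for non-acute databases we locate the asymptotic constant for $\mathrm{SO}$ only in $[2/\pi,1]$.

---

# Supplementary material

Throughout, $\ell_P$ denotes $\log BF(P)$ up to a term common to all peptides, and
$$\psi_{-P}=\max_{P'\ne P}\ell_{P'},\qquad M_P=\ell_P-\psi_{-P}.$$
The events $\{M_P>0\}$ are disjoint. For $\mathcal B\subseteq\mathcal T$ and $u>0$, it follows that
$$\Pr(\hat P\in\mathcal B,\ \Delta\ge u)=\sum_{P\in\mathcal B}\Pr(M_P\ge u).$$

## S1 Two lemmas for Gaussian scores

Under Assumption 1, translate so that $\mu^*=0$, and set
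$$\sigma_P=\|\mu_P\|,\qquad \ell_P=\langle Y,\mu_P\rangle-\sigma_P^2/2,\qquad \psi=\max_P\ell_P,\qquad G(c)=\Pr(\psi\le c).$$
Ties have probability zero because the predictions are distinct. We use two results of Prékopa [14]:

- Marginals of log-concave functions are log-concave.
- For convex sets $D_1,\dots,D_k$, the Gaussian measure of $(D_1+\dots+D_k)/k$ is at least the geometric mean of their measures.

Fix $P$ with $\sigma=\sigma_P>0$. Write $Y=X\mu_P/\sigma+Y_\perp$, where $X\sim N(0,1)$ is independent of $Y_\perp$, and define
$$\kappa_c(x)=\Pr\{\psi_{-P}(x\mu_P/\sigma+Y_\perp)\le c\}.$$
Since $\psi_{-P}$ is convex, $\kappa_c$ is log-concave. With $\phi$ the standard normal density, put
$$f_P(a,c)=\sigma^{-1}\phi(x)\kappa_c(x)\quad\text{at }x=a/\sigma+\sigma/2.$$
For Borel $A$ and $v\ge0$, conditioning on $X$ gives
$$\Pr(\ell_P\in A,\ M_P\ge v)=\int_Af_P(a,a-v)\,da.\tag{S1.1}$$

The first lemma compares wins by margin $v$ with wins by any margin. It is useful when $G(c)$ is not too small.

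**Lemma S1.1.** *Let $\sigma=\sigma_P>0$, $v\ge0$ and $G(c)>0$.*

*(i) If $c\ge0$, then*
$$f_P(c+v,c)\le f_P(c,c)\max\{e^{-v/2},\ e^{-3v/4}/G(c)\}.$$

*(ii) For any $P^\circ\ne P$ and $0\le\beta\le v/\sigma^2$,*
$$f_P(c+v,c)\le\frac{f_P(c,c)}{G(c)}\,\mathbb E\exp\{\beta(\ell_P-\ell_{P^\circ}-v)\}.$$

*Proof.* Both claims are trivial for $v=0$, so let $v>0$. Write $\kappa=\kappa_c$, $x_0=c/\sigma+\sigma/2$, $t=v/\sigma$ and $x_1=x_0+t$. Then
$$G(c)=\int_{-\infty}^{x_0}\phi(x)\kappa(x)\,dx,\qquad \frac{\phi(x_1)}{\phi(x_0)}=e^{-tx_0-t^2/2}.$$
We may assume $\kappa(x_1)>0$. The set $\{\kappa>0\}$ is an interval and $G(c)>0$, so $\kappa(x_0)>0$ as well.

For (i), note that $c\ge0$ implies $tx_0\ge v/2$. If $\kappa(x_1)\le e^{t^2/2}\kappa(x_0)$, then $f_P(c+v,c)/f_P(c,c)\le e^{-tx_0}\le e^{-v/2}$.

Otherwise the chord of $\log\kappa$ over $[x_0,x_1]$ has slope greater than $t/2$. By concavity, $\kappa(x)\le\kappa(x_0)e^{t(x-x_0)/2}$ for $x\le x_0$. Integrating against $\phi$ gives $G(c)\le\kappa(x_0)e^{-tx_0/2+t^2/8}$. Since $\kappa(x_1)\le1$,
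$$\frac{f_P(c+v,c)}{f_P(c,c)}\,G(c)\le e^{-3tx_0/2-3t^2/8}\le e^{-3v/4}.$$

For (ii), let $x\le x_0$. The points $x+t$ and $x_0$ lie in $[x,x_1]$ and sum to $x+x_1$. Log-concavity therefore gives $\kappa(x)\kappa(x_1)\le\kappa(x+t)\kappa(x_0)$, and so
$$
\begin{aligned}
\frac{f_P(c+v,c)}{f_P(c,c)}\,G(c)
&\le\frac{\phi(x_1)}{\phi(x_0)}\int_{-\infty}^{x_0}\phi(x)\kappa(x+t)\,dx\\
&=\int_{-\infty}^{x_1}e^{t(y-x_1)}\phi(y)\kappa(y)\,dy\\
&=\mathbb E\left[e^{(v/\sigma^2)(\ell_P-c-v)}\,I(\ell_P\le c+v,\ \psi_{-P}\le c)\right].
\end{aligned}
$$
On the event in the last line, $\ell_P-c-v\le0$ and $\ell_{P^\circ}\le c$. The exponent is thus at most $\beta(\ell_P-\ell_{P^\circ}-v)$. ∎

The second lemma disposes of the levels at which $G$ is small. It uses all the rivals together.

**Lemma S1.2.** *Let $u>0$ and $b\in(0,1)$. Suppose $\sigma_P>0$ and $\Pr(M_P\ge u)\le b$ for each $P\in\mathcal B$. For an integer $k\ge1$, put $v=u-u/k$ and $c_*=\inf\{c:G(c)\ge b\}$. Then*
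$$\sum_{P\in\mathcal B}\Pr(M_P\ge u)\le(2k-1)b+\sum_{P\in\mathcal B}\int_{c_*}^\infty f_P(c+v,c)\,dc.\tag{S1.2}$$
*Moreover,*
$$\sum_{P\in\mathcal B}\int_{c_*}^\infty f_P(c,c)\,dc\le1,\qquad \sum_{P\in\mathcal B}\int_{c_*}^\infty\frac{f_P(c,c)}{G(c)}\,dc\le\log(1/b).\tag{S1.3}$$

*Proof.* By (S1.1) and $v\le u$, the integral in (S1.2) bounds $\Pr(M_P\ge u,\ \ell_P\ge c_*+v)$. It remains to show that the disjoint events
$$A_P=\{M_P\ge u,\ \ell_P<c_*+v\},\qquad P\in\mathcal B,$$
have total probability at most $(2k-1)b$.

Suppose they do not. Each has probability at most $b$, so by adding peptides one at a time we can form $k-1$ disjoint groups, each with total probability in $(b,2b]$. The remaining peptides have total probability greater than $b$ and form a $k$th group. Call the groups $\mathcal B_1,\dots,\mathcal B_k$, and define the convex sets
$$D_j=\{y:\ \ell_P(y)<c_*-u/k+u\,I(P\in\mathcal B_j)\ \text{ for all }P\in\mathcal T\}.$$
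On $A_P$ we have $\ell_P<c_*-u/k+u$, and every other score is below $c_*-u/k$. Hence $D_j$ contains $A_P$ for each $P\in\mathcal B_j$, and $\Pr(Y\in D_j)>b$.

The scores are affine, and each peptide belongs to at most one group. Therefore $(D_1+\dots+D_k)/k\subseteq\{\psi<c_*\}$, and Prékopa's inequality gives $\Pr(\psi<c_*)>b$. This contradicts the definition of $c_*$ and proves (S1.2).

By (S1.1) with $v=0$, the measure $\sum_{P\in\mathcal B}f_P(c,c)\,dc$ is at most the law of $\psi$. This proves the first part of (S1.3). That law can have an atom only if some $\mu_P=0$, in which case the atom is at $0\le c_*$. So it has no atoms above $c_*$, and
$$\int_{(c_*,\infty)}\frac{dG}{G}=-\log G(c_*)\le\log(1/b).$$
This proves the second part. ∎

## S2 Proofs of the Gaussian upper bounds

*Proof of Theorem 3.1(i).* Here $\ell_{P^*}=0$, so $\psi\ge0$ and $M_P\le\ell_P$ for $P\ne P^*$. Since $\mathbb Ee^{\ell_P}=1$, Markov's inequality gives $\Pr(M_P\ge u)\le e^{-u}$.

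Apply Lemma S1.2 with $\mathcal B=\mathcal T\setminus\{P^*\}$ and $b=e^{-u}$. As $c_*\ge0$, Lemma S1.1(i) and (S1.3) yield
$$\Pr(\hat P\ne P^*,\ \Delta\ge u)\le(2k-1)e^{-u}+e^{-v/2}+ue^{-3v/4}.$$
Take $k=\lceil e^{u/4}\rceil$ and $\eta=u/k$, so that $\eta\le ue^{-u/4}<3/2$. On this range, $e^{\eta/2}\le1+3\eta/4$ and $e^{3\eta/4}\le13/4$. The three terms above are therefore at most
$$3e^{-3u/4},\qquad e^{-u/2}+\tfrac34ue^{-3u/4},\qquad \tfrac{13}4ue^{-3u/4}.$$
These sum to $\Gamma(u)$. The bound for $\mathrm{SO}$ follows from (2.1). ∎

*Proof of Theorem 3.1(ii).* This case needs only a translation argument, which is a form of the conditioning on the winner used in [9, 15]. For $P\ne P^*$, define the posterior log odds
$$O_P=\ell_P-\log\sum_{P'\ne P}e^{\ell_{P'}},$$
and let $N_P$ stand for either $M_P$ or $O_P$. In both cases $N_P\le\ell_P$.

For $0\le t\le2u$, the translation $y\mapsto y-t\mu_P/\sigma_P^2$ lowers $\ell_P$ by $t$. By acuteness it raises no other score, so it maps $\{N_P\ge u\}$ into $\{N_P\ge u-t\}$. On the first set it multiplies the normal density by
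$$\exp\left[\frac t2+\frac{t\{2\ell_P(y)-t\}}{2\sigma_P^2}\right]\ge e^{t/2}.$$
Consequently,
$$\Pr(N_P\ge u-t)\ge e^{t/2}\Pr(N_P\ge u).\tag{S2.1}$$
Taking $N_P=M_P$ and $t=u$, and summing over $P\ne P^*$, proves the first bound.

For the second, let $u=2\log(1/\tau)$ and $H(v)=\sum_{P\ne P^*}\Pr(O_P\ge v)$. The probability to be bounded is $H(u)$. The posterior weights $\operatorname{expit}(O_P)$ sum to at most one, so (S2.1) gives
$$1\ge\int_{-u}^u\operatorname{expit}'(v)H(v)\,dv\ge\frac{H(u)}\tau\int_{-u}^ue^{-v/2}\operatorname{expit}'(v)\,dv.$$
With $y=e^{v/2}$, the last integral is $\int_\tau^{1/\tau}2(1+y^2)^{-2}dy=\pi/2-2\arctan\tau$. ∎

*Proof of the upper bound in Theorem 3.2.* Choose $P^\circ$ with $\sigma_{P^\circ}=r$, and let $\mathcal B=\{P:\sigma_P\ge\rho r\}$. Fix $P\in\mathcal B$ and write $\sigma=\sigma_P$. The variable $\ell_P-\ell_{P^\circ}$ is normal with mean $-(\sigma^2-r^2)/2$ and variance at most $(\sigma+r)^2$. For $v\ge0$, take
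$$\beta=\min\{v/\sigma^2,\ 2v/(\sigma+r)^2\}.$$
Then $\beta^2(\sigma+r)^2/2\le\beta v$. Since $\gamma(\cdot)$ is increasing,
$$\mathbb E\exp\{\beta(\ell_P-\ell_{P^\circ}-v)\}\le e^{-\beta(\sigma^2-r^2)/2}=e^{-v\gamma(\sigma/r)}\le e^{-\gamma v}.\tag{S2.2}$$

With $v=u$, Markov's inequality gives $\Pr(M_P\ge u)\le e^{-\gamma u}$. We may thus apply Lemma S1.2 with $b=e^{-\gamma u}$ and $k=\lceil\gamma u\rceil$. By Lemma S1.1(ii), (S2.2) and (S1.3), the probability in the theorem is at most
$$(2k-1)e^{-\gamma u}+\gamma u\,e^{-\gamma(u-u/k)}\le\{1+(2+e)\gamma u\}e^{-\gamma u}.$$
As $2+e<5$, the bound follows. ∎

## S3 Proofs of the Gaussian lower bounds

We use the known low-temperature limit of the random energy model. Let $Z_1,\dots,Z_n$ be independent standard normals, let $\theta\in(0,1)$, and put $\sigma=\sqrt{2\log n}/\theta$. As $n\to\infty$ through powers of two, the ranked weights $e^{\sigma Z_i}/\sum_je^{\sigma Z_j}$ converge in law to a Poisson–Dirichlet $PD(\theta,0)$ sequence $V_1>V_2>\cdots$ [16].

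For this sequence, $V_2/V_1$ is $\mathrm{Beta}(\theta,1)$, and a size-biased pick is $\mathrm{Beta}(1-\theta,\theta)$ [17]. At most one weight exceeds $1/2$, so
$$
\begin{aligned}
\Pr\{\log(V_1/V_2)\ge u\}&=e^{-\theta u},\\
\Pr(V_1\ge1-\epsilon)&=\frac{\sin\pi\theta}\pi\int_{1-\epsilon}^1y^{-\theta-1}(1-y)^{\theta-1}dy=\frac{\sin\pi\theta}{\pi\theta}\,\tau^{2\theta}.
\end{aligned}\tag{S3.1}
$$

*Proof of Theorem 3.1(iii) and Proposition 2.1.* Let $\mu^*=\mu_{P^*}=0$ and $\mu_{P_i}=\sigma\mathbf e_i$ for $i=1,\dots,n$, where the $\mathbf e_i$ are orthonormal and $\theta\in(1/2,1)$. This database is acute at $P^*$. Since $\max_iZ_i/\sqrt{2\log n}\to1$ in probability,
$$\max_i\ell_{P_i}=\{\theta-1/2+o_P(1)\}\sigma^2.\tag{S3.2}$$
The posterior weight of $P^*$ therefore tends to zero, and $\Pr(\hat P=P^*)\to0$. The two probabilities in Theorem 3.1 converge to those in (S3.1). The second limit is positive, which proves Proposition 2.1. Letting $\theta\downarrow1/2$ proves Theorem 3.1(iii). ∎

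*Proof of the lower bound in Theorem 3.2.* Keep $\mu^*=0$ and the peptides $P_i$. Replace $P^*$ by a peptide $P^\circ$ with prediction $(\sigma/\rho)\mathbf e_0$, and take any $\theta$ with $(1-\rho^{-2})/2<\theta<1$. Then
$$\ell_{P^\circ}=\{-1/(2\rho^2)+o_P(1)\}\sigma^2,$$
so by (S3.2) the posterior weight of $P^\circ$ tends to zero. The probability in the theorem converges to $e^{-\theta u}$. Its supremum is therefore at least $e^{-(1-\rho^{-2})u/2}$.

Next take two peptides on the real line, with predictions $-r$ and $\rho r$, where $(\rho^2-1)r^2=2u$. The lead of the second is normal with mean $-u$ and variance $2u(\rho+1)/(\rho-1)$. It is at least $u$ with probability
$$1-\Phi\left(\sqrt{\frac{2u(\rho-1)}{\rho+1}}\right)=\exp\left\{-\frac{\rho-1}{\rho+1}u+o(u)\right\}.$$
The larger of the two lower bounds has exponent $\gamma(\rho)$. ∎

## S4 Proofs of the results in Section 4

*Proof of Theorem 4.1.* Put $t=u/C-w$. We may assume $t>0$. By disjointness, it suffices to prove for each $P\ne P^*$ that
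$$\Pr(M_P>0)\ge e^{\theta t}\Pr(M_P\ge u).\tag{S4.1}$$
Fix $P$, and write $\ell=\ell_P$ and $\xi_x=\xi_x^P$. Since $\ell_{P^*}=0$, we have $M_P\le\ell$.

Let $\nu=\prod_x\nu_x$ be the law of $Y$, restricted to its support. Define the tilted distributions $\tilde\nu_x\propto\nu_xe^{\theta\xi_x}$. By Assumption 2(a), the mean $m$ of $\ell$ under $\prod_x\tilde\nu_x$ is at most zero.

*Step 1: a flow that lowers $\ell$.* Draw an edge $y\to y'$ when $y$ and $y'$ differ at a single site $x$ and $\ell(y)>\ell(y')$. Give it the flow
$$Q(y,y')=\nu(y)e^{\theta\ell(y)}\tilde\nu_x(y'_x)\{\ell(y)-\ell(y')\}.$$
The factor before the braces is symmetric in $y$ and $y'$. The net outflow at $y$ is therefore
$$\nu(y)e^{\theta\ell(y)}\sum_x\sum_z\tilde\nu_x(z)\{\xi_x(y_x)-\xi_x(z)\}=\nu(y)e^{\theta\ell(y)}\{\ell(y)-m\}.$$

By the flow decomposition theorem [18], a nonnegative flow on a finite acyclic graph is a sum of positive flows along directed paths, each ending at a vertex with negative net outflow. Write $\omega(R)$ for the weight of path $R$ in such a decomposition. Every one of these paths ends where $\ell<m\le0$.

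*Step 2: recovering $\nu$ from the paths.* Define
$$W(y)=\frac1{\nu(y)}\sum_{y':\,y\to y'}Q(y,y')\int_{\ell(y')}^{\ell(y)}e^{-\theta a}\,da=\frac1\theta\sum_x\sum_z\tilde\nu_x(z)\,\delta_{xz}(e^{\theta\delta_{xz}}-1),$$
where $\delta_{xz}=\max\{\xi_x(y_x)-\xi_x(z),0\}$. The second expression shows that $W$ does not increase along edges. The first shows that $W>0$ at every vertex with an outgoing edge, and hence wherever $\ell>0$.

The intervals $(\ell(y'),\ell(y)]$ of the edges $y\to y'$ of a path $R$ partition an interval $I_R$, whose lower endpoint is negative. For $a\in I_R$, let $R(a)$ be the initial vertex of the edge whose interval contains $a$. By the definition of $W$, every $A\subseteq\{\ell>0\}$ satisfies
$$\nu(A)=\sum_R\omega(R)\int_{I_R}\frac{e^{-\theta a}\,I\{R(a)\in A\}}{W\{R(a)\}}\,da.\tag{S4.2}$$

*Step 3: translation along the paths.* Suppose $M_P\{R(a)\}\ge u$. By Assumption 2(b),
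$$a>\ell\{R(a)\}-w\ge u-w\ge t.$$
Thus $0<a-t<a$, so $a-t\in I_R$, and
$$\ell\{R(a-t)\}\ge a-t>\ell\{R(a)\}-u/C.$$
By Assumption 2(c), $M_P$ falls along an edge by at most $C$ times the fall in $\ell$. It follows that $M_P\{R(a-t)\}>0$. We also have $W\{R(a-t)\}\le W\{R(a)\}$.

The integrand in (S4.2) for $A=\{M_P>0\}$ at $a-t$ is therefore at least $e^{\theta t}$ times the integrand for $A=\{M_P\ge u\}$ at $a$. Integrating and summing over paths proves (S4.1). ∎

*Proof of Corollary 4.1.* Put $w=\log(1/\zeta)$ and $s_x(P,y)=wy\,I\{x\in F(P)\}$. Assumptions 2(b) and 2(c) hold with this $w$ and $C=1$.

To check (a), tilt the law of $Y$ by $e^{\ell_P/2}$. The odds of a peak become at most $e^{w/2}\lambda/(1-\lambda)$ on $F(P)\setminus F(P^*)$, and at least $e^{-w/2}p/(1-p)$ on $F(P^*)\setminus F(P)$. These two numbers are equal, and the two sets have the same size. The tilted mean of $\ell_P$ is thus at most zero, so (a) holds with $\theta=1/2$. Theorem 4.1 with $u=jw$ gives the upper bound.

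For the lower bound, let $F(P^*)$ consist of $n$ blocks of $d$ sites. Let $P_i$ replace block $i$ with $d$ sites used by no other peptide. The leads $D_i$ of the $P_i$ over $P^*$ in shared peak count are independent and identically distributed.

Tilted by $\zeta^{-D_1/2}$, the variable $D_1$ is the difference of two independent binomials with the same parameters. Let $b_d$ be its tilted mass function, so that $\Pr(D_1=i)\propto\zeta^{i/2}b_d(i)$. The Cauchy–Schwarz inequality gives $b_d(i)\le b_d(0)$. The local central limit theorem gives $b_d(i)/b_d(0)\to1$ for fixed $i$ as $d\to\infty$. Writing $a_j=\Pr(D_1\ge j)$, dominated convergence yields
$$a_j/a_1\to\zeta^{(j-1)/2}.$$

Since $\lambda<p$, we also have $a_1\to0$. Take $n=\lceil1/a_1\rceil$. The probability that one $D_i$ is at least $j$ and all others are at most zero is
$$na_j(1-a_1)^{n-1}\to e^{-1}\zeta^{(j-1)/2}.$$
On this event a wrong peptide leads every other by at least $j$ peaks. ∎

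## S5 Proof of Theorem 5.1

Let $s<1$. If the closed set $\{u\ge0:h(u)\le s\}$ is nonempty, it has a smallest element $u_s>0$, and
$$\Pr(J_g,\ p_g\le s)\le\Pr(J_g,\ \Delta_g\ge u_s)\le h(u_s)\le s.$$
If the set is empty, the left side is zero.

The rest is the standard leave-one-out argument. Let $K$ be the number of reported matches, and let $K_g\ge1$ be that number when $p_g$ is replaced by zero. Match $g$ is reported exactly when $p_g\le\alpha K_g/q$, and in that case $K=K_g$. Since $K_g$ is independent of spectrum $g$,
$$\mathrm{FDR}=\sum_{g=1}^q\mathbb E\left\{\frac{I(J_g,\ p_g\le\alpha K_g/q)}{K_g}\right\}\le\sum_{g=1}^q\frac\alpha q=\alpha.\qquad∎$$
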